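# A Short Proof of the Guarantees for Distributed Robust Reduced Rank Regression

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short, self-contained proof of the convergence rate and rank recovery theorems for the distributed quantile reduced rank estimator of Chen, Liu and Mao (2022). The error before thresholding is split into a part that is small in spectral norm and a part that is small in Frobenius norm. Both theorems then follow from Weyl's inequality, and the rate needs no signal strength condition. The closed-form rate originally stated for several iterations is false in some regimes. We prove it up to the first iteration at which it fails, give a rate that remains valid afterwards, and recover the near-oracle rate in finitely many iterations.

**Keywords** Reduced rank regression, Distributed estimation, Quantile loss, Self-normalized sums

**MSC(2010)** 62H12

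## 1 Introduction

Consider $n$ independent observations from the multi-response model

$$Y=X\Theta+(e_{ij}).\tag{1.1}$$

The rows $X_i^{\mathrm T}$ of $X\in\mathbb R^{n\times(p+1)}$ are identically distributed, with $X_{i1}=1$. The coefficient matrix $\Theta\in\mathbb R^{(p+1)\times q}$ has rank $r\ge1$. The errors $e_{ij}$ are independent of each other and of $X$. Those in column $j$ have density $f_j$ and distribution function $F_j$, with $F_j(0)=\tau\in(0,1)$. They need not have any moments.

Chen, Liu and Mao (2022), abbreviated CLM below, estimate $\Theta$ from data spread over machines that hold $m$ observations each. One iteration of their method is an approximate Newton step for the quantile loss, followed by singular value thresholding. Their main result, Theorems 4.1–4.4, states that the iterates recover $r$ and approach the rate $\{r(p+q)\log n/n\}^{1/2}$. The difficulty is that a discontinuous score is evaluated at an estimator computed from the same data.

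We handle this with one uniform bound on the score increment (Lemma A.4), obtained from a net and a self-normalized exponential inequality. The bound is applied to the small columns of the current error jointly, and to the large columns one at a time. Thresholding removes the first contribution, and the second is already small in Frobenius norm. What remains is a deterministic induction. It does not use the optimality of the penalized estimator, does not need the rank to be recovered first, and does not have to re-establish the original hypotheses for each iterate.

Three points in the original statements need care.

1. The closed-form rate for $t\ge2$ iterations does not always solve the underlying recursion, and it can be false.
2. Independence of the errors across responses is not stated explicitly, but the theorems fail under arbitrary dependence.
3. For rank recovery, the "sufficiently large" tuning constant must be large relative to the constant in the initial error bound.

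Section 5 gives a counterexample for each point.

### 1.1 Notations

We write $|v|$ for the Euclidean norm. For a matrix $A$, the $j$-th column is $A_j$, the $i$-th largest singular value is $d_i(A)$, and the spectral and Frobenius norms are $\|A\|$ and $\|A\|_F$. The constants $C,c>0$ depend only on the constants in the assumptions and may differ between occurrences. "With high probability" means with probability tending to one. The number of iterations $t$ is fixed. Put

$$\ell=\frac{p\log n}{n},\qquad \omega=\sqrt{\frac{(p+q)\log n}{n}},\qquad \eta=\sqrt{\frac{p+\log m}{m}},\qquad \delta(x)=\omega+\eta x+x^2 .$$

## 2 Related Work

The closest earlier work is CLM, to whom the estimator, the conditions and the target theorems are due. Their transformed response comes from Chen et al. (2020), who treated a sparse coefficient vector. We share that paper's plan of bounding the transformed score and then iterating. We know of no proof of the CLM theorems other than the original. The copy of CLM available to us ends before its proofs, so we cannot compare the arguments line by line, and we use none of its lemmas. Tan et al. (2022) studied distributed quantile regression with a single response, and Hu et al. (2026) studied a different distributed reduced rank estimator under sub-Gaussian noise with outliers.

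Reading off the rank from Weyl's inequality is the method of Bunea et al. (2011) and Chen et al. (2013). Lemma A.1 is a version with two perturbations. The bound on the score at the true parameter corresponds to Lemma 3.1 of Chao et al. (2021), who also assume independence across responses.

Discretizing a quantile score by monotonicity goes back to Bahadur (1966); see Belloni et al. (2019) for growing dimension. Nets of low-rank matrices are used as in Candès and Plan (2011). The self-normalized inequality is Lemma B.1 of Bercu and Touati (2008), and we include its short proof. Separating light and heavy contributions to a spectral norm is familiar from Friedman et al. (1989).

## 3 The Distributed Robust Low-Rank Estimator

Let $X_{H_1}$ be the design on the first machine. Set $W=m^{-1/2}X_{H_1}$, $\widehat\Sigma_1=W^{\mathrm T}W$ and $\widehat\Sigma=X^{\mathrm T}X/n$. Starting from $\widehat\Theta^{(0)}$, iteration $t$ computes

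$$\widehat f_j=\frac1{nh_{j,t}}\sum_{i=1}^nK_j\Big(\frac{Y_{ij}-X_i^{\mathrm T}\widehat\Theta^{(t-1)}_j}{h_{j,t}}\Big),\qquad
\widetilde Y_{ij}=X_i^{\mathrm T}\widehat\Theta_j^{(t-1)}-\frac{\mathbb I(Y_{ij}\le X_i^{\mathrm T}\widehat\Theta_j^{(t-1)})-\tau}{\widehat f_j},$$

with bandwidths $h_{j,t}\to0$, and then

$$B_t=\widehat\Sigma_1^{-1}\big\{n^{-1}X^{\mathrm T}\widetilde Y+(\widehat\Sigma_1-\widehat\Sigma)\widehat\Theta^{(t-1)}\big\}.\tag{3.1}$$

Fix $\gamma\ge0$, and let $T_\theta$ replace each nonzero singular value $d$ by $(d-\theta^{\gamma+1}d^{-\gamma})_+$. The CLM estimator with penalty level $\lambda_t$, and its estimated rank, are given by

$$W\widehat\Theta^{(t)}=T_{\theta_t}(WB_t),\qquad \widehat r_t=\operatorname{rank}\widehat\Theta^{(t)},\qquad \theta_t=m^{-1/2}\lambda_t^{1/(\gamma+1)}.\tag{3.2}$$

## 4 Theoretical Properties

We work under the conditions of CLM, with constants uniform in $j$.

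- **(C1)** Each $f_j$ is Lipschitz, and $f_j(0)\ge c$.
- **(C2)** The eigenvalues of $\Sigma=\mathbb E X_iX_i^{\mathrm T}$ lie in $[c,C]$.
- **(C3)** Each $K_j$ vanishes outside $(-1,1)$, integrates to one and has a bounded derivative.
- **(C4)** $\|\widehat\Theta^{(0)}-\Theta\|_F=O_{\mathbb P}(a_n)$, where $a_n\to0$ and $\ell=o(a_n)$.
- **(C5)** $\sup_{|u|=1}\mathbb E\exp\{c(u^{\mathrm T}X_i)^2\}\le C$.
- **(C6)** $m\ge n^c$, $\sqrt r\,\eta\to0$ and $q\le Ca_n^{-2}$.

The initial estimator may depend on the data in any way. Define

$$\Omega_A=\{\|\widehat\Theta^{(0)}-\Theta\|_F\le Aa_n\}.$$

By (C4), $\liminf\mathbb P(\Omega_A)$ is arbitrarily close to one for large $A$. Given a deterministic sequence $a_{n,0}=a_n,\ a_{n,1},\dots$, iteration $g$ is tuned as in CLM:

$$h_{j,g}\asymp a_{n,g-1},\qquad \lambda_g=C_{0,g}\{m^{1/2}\delta(a_{n,g-1})\}^{\gamma+1},\qquad C_{0,g}\ge C_0.\tag{4.1}$$

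Here and below, $C_0$ and $C_1$ are sufficiently large constants that do not depend on $A$. We begin with one iteration, the subject of Theorems 4.1 and 4.2 of CLM.

**Theorem 4.1.** *Assume (C1)–(C6) and (4.1).*

*(a) If $d_r(\Theta)>C_1\theta_1$ and $C_{0,1}$ is large enough in terms of $A$, then $\mathbb P(\widehat r_1=r)\ge\mathbb P(\Omega_A)-o(1)$. In particular, $\mathbb P(\widehat r_1=r)\to1$ if $\mathbb P(\Omega_A)\to1$.*

*(b) Whatever the value of $d_r(\Theta)$,*

$$\|\widehat\Theta^{(1)}-\Theta\|_F=O_{\mathbb P}\Big(\sqrt{\frac{r(p+q)\log n}{n}}+a_n\sqrt{\frac{r(p+\log m)}{m}}+\sqrt r\,a_n^2\Big).$$

For several iterations, define

$$b_0=a_n,\qquad b_g=\sqrt r\,\delta(a_{n,g-1})+\delta(b_{g-1}).\tag{4.2}$$

The first term is the cost of thresholding, and the second is the error left by the Newton step.

**Theorem 4.2.** *Assume (C1)–(C6) and (4.1). Suppose that $a_{n,g}\ge\omega$ and $a_{n,g}+b_g\to0$ for $1\le g<t$.*

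*(a) Suppose also that $b_{t-1}=O(a_{n,t-1})$ and $d_r(\Theta)>C_1\theta_t$. If $C_{0,t}$ is large enough in terms of $A$ and the earlier tuning constants, then $\mathbb P(\widehat r_t=r)\ge\mathbb P(\Omega_A)-o(1)$.*

*(b) Whatever the value of $d_r(\Theta)$, we have $\|\widehat\Theta^{(t)}-\Theta\|_F=O_{\mathbb P}(b_t)$.*

Theorems 4.3 and 4.4 of CLM use the sequence

$$a_{n,g}=\sqrt r\,\omega+a_n(\sqrt r\,\eta)^g+r^{-1/2}(\sqrt r\,a_n)^{2^g},\qquad g\ge1.\tag{4.3}$$

It is meant to result from repeated use of the one-iteration rate, that is, to satisfy

$$\sqrt r\,\delta(a_{n,g-1})=O(a_{n,g}).\tag{4.4}$$

**Corollary 4.3.** *Assume (C1)–(C6), and use (4.1) and (4.3) with bandwidths tending to zero.*

*(i) If (4.4) holds for all $g<t$, then rank recovery holds at iteration $t$ as in Theorem 4.2(a). If it also holds for $g=t$, then $\|\widehat\Theta^{(t)}-\Theta\|_F=O_{\mathbb P}(a_{n,t})$.*

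*(ii) Suppose $t$ is the first index at which (4.4) fails. Then for every large $C_{0,t}$, the rate $O_{\mathbb P}(a_{n,t})$ is false for some $\Theta$ with $d_r(\Theta)>C_1\theta_t$.*

*(iii) Suppose $r\omega=O(1)$ and $a_{n,t_0}=O(\sqrt r\,\omega)$ for some $t_0\ge1$. Then for every $t\ge2^{t_0}$, rank recovery holds as in Theorem 4.2(a), and the error is $O_{\mathbb P}(\sqrt r\,\omega)$.*

By (i) and (ii), the rate (4.3) is valid through iteration $t$ exactly when (4.4) is. Part (iii) is the near-oracle conclusion for the original tuning, and it does not need (4.4). Since $r\le q\le Ca_n^{-2}$, its condition $r\omega=O(1)$ is automatic when $a_n\ge\sqrt r\,\omega$, that is, whenever the initial rate leaves something to improve.

## 5 Counterexamples

These examples explain the three points in Section 1 and are not needed for the proofs. In each, the covariates other than the intercept are independent standard normal variables, and (C1)–(C6) hold.

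**Example 5.1 (the closed-form rate).** Take $p=q=r=1$, $n=m^3$ and $a_n=m^{-1/3}$. Then (4.3) gives $a_{n,1}\asymp m^{-2/3}$ and $a_{n,2}\asymp m^{-4/3}\log m$. However, $\delta(a_{n,1})\asymp m^{-7/6}\sqrt{\log m}$. By Corollary 4.3(ii), Theorem 4.4 of CLM fails at $t=2$. The term missing from (4.3) is $\eta a_n^2$.

**Example 5.2 (dependent responses).** Let all error columns be identical. Take $p=q=\lfloor n^{1/8}\rfloor$, $r=1$, $m=n$, $a_n=n^{-1/2}$ and $\widehat\Theta^{(0)}=\Theta$. The score $S(0)$ defined in Appendix A then has $q$ equal columns, each of norm at least $c\sqrt{p/n}$ with high probability. By (A.7), $\|B_1-\Theta\|\ge c\sqrt{pq/n}\asymp n^{-3/8}$. Thresholding changes this by $O(\delta(a_n))=O(n^{-7/16}\sqrt{\log n})$. So the one-iteration rate fails.

**Example 5.3 (the tuning constant).** Take $p=r=1$, $q=2$, $m=n$, $a_n=n^{-1/8}$ and $\Theta=\operatorname{diag}(0,1)$. Let $\widehat\Theta^{(0)}=\operatorname{diag}(z,1)$, where $z/a_n$ is standard normal and independent of the data. Let $K_1$ be symmetric, and let $f_1(x)=f+x$ near zero.

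Given $z$, Chebyshev's inequality shows that $\widehat f_1=f+z+o_{\mathbb P}(a_n)$. It also shows that the first column of the score is $(fz+z^2/2)\widehat\Sigma(1,0)^{\mathrm T}+O_{\mathbb P}(n^{-1/2})$. Hence

$$B_1=\operatorname{diag}\{z^2/(2f),\,1\}+o_{\mathbb P}(a_n^2).$$

Since $\theta_1\asymp a_n^2$, we get $\liminf\mathbb P(\widehat r_1=2)>0$ for every fixed $C_{0,1}$.

## Appendix A Proofs

Throughout, $n$ is large. Conditions (C4) and (C6) give $1/n\le\ell\to0$, $p+1\le n$ and $q\le n^2$. Also $\ell\le\omega^2$. The densities are uniformly bounded because they are uniformly Lipschitz.

We use two standard facts about nets. The unit ball and unit sphere of $\mathbb R^k$ have $\epsilon$-nets of size at most $(1+2/\epsilon)^k$. For any matrix $M$, we have $\|M\|\le2\max u^{\mathrm T}Mv$, where $u$ and $v$ range over $1/4$-nets of the unit spheres; if $M$ is positive semidefinite, one may take $u=v$.

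### A.1 Thresholding

**Lemma A.1.** *Let $M=L+N_1+N_2$, where $\operatorname{rank}L=r$ and $\|N_1\|\le\theta/2$. Then*

$$\operatorname{rank}T_\theta(M)\le r+4\|N_2\|_F^2/\theta^2,\qquad \|T_\theta(M)-L\|_F\le3\sqrt r\,\theta+4\|N_2\|_F.$$

*If moreover $\|N_2\|_F<\theta/2$ and $d_r(L)>2\theta$, then $\operatorname{rank}T_\theta(M)=r$.*

*Proof.* The map $T_\theta$ removes exactly the singular values that are at most $\theta$, and it moves none by more than $\theta$. Weyl's inequality gives $d_{r+k}(M)\le\theta/2+\|N_2\|_F/\sqrt k$, which proves the rank bound.

Let $\Pi$ project onto the column space of $T_\theta(M)-L$, whose dimension is at most $2r+4\|N_2\|_F^2/\theta^2$. The error bound follows from

$$T_\theta(M)-L=\Pi\{T_\theta(M)-M+N_1\}+\Pi N_2,$$

because the matrix in braces has spectral norm at most $3\theta/2$. Under the last two hypotheses, the rank is less than $r+1$ and $d_r(M)>\theta$. ∎

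### A.2 The Score

Let $D=\operatorname{diag}\{f_j(0)\}$ and

$$\zeta_{ij}(x)=\{\mathbb I(e_{ij}\le x)-\mathbb I(e_{ij}\le0)\}-\{F_j(x)-\tau\}.$$

For $\Delta\in\mathbb R^{(p+1)\times q}$, define three matrices by their columns:

$$\begin{aligned}
S(\Delta)_j&=n^{-1}\textstyle\sum_iX_i\{\mathbb I(e_{ij}\le X_i^{\mathrm T}\Delta_j)-\tau\},\\
Q(\Delta)_j&=n^{-1}\textstyle\sum_iX_i\{F_j(X_i^{\mathrm T}\Delta_j)-\tau-f_j(0)X_i^{\mathrm T}\Delta_j\},\\
R(\Delta)_j&=n^{-1}\textstyle\sum_iX_i\,\zeta_{ij}(X_i^{\mathrm T}\Delta_j).
\end{aligned}$$

Then

$$S(\Delta)=S(0)+\widehat\Sigma\Delta D+Q(\Delta)+R(\Delta).\tag{A.1}$$

The next lemma collects the routine estimates.

**Lemma A.2.** *With high probability, the eigenvalues of $\widehat\Sigma$ and $\widehat\Sigma_1$ lie in $[c,C]$, and*

$$\|\widehat\Sigma_1-\widehat\Sigma\|\le C\eta,\qquad \max_i|X_i|\le n,\qquad \|S(0)\|\le C\omega.$$

*If $h_j\asymp a\ge\ell$, then with high probability, for all $j$ and all $|\beta|\le1$,*

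$$\Big|\frac1{nh_j}\sum_iK_j\Big(\frac{e_{ij}-X_i^{\mathrm T}\beta}{h_j}\Big)-f_j(0)\Big|\le C\big(a+|\beta|+\sqrt{\ell/a}\big).\tag{A.2}$$

*Proof.* Under (C5), the sample second moment matrix of $N$ rows is within $C\max(y,y^2)$ of $\Sigma$ in spectral norm, where $y=\sqrt{(p+1+x)/N}$, with probability at least $1-2e^{-x}$ (Vershynin, 2012, Remark 5.40). Taking $x=\log m$ proves the claims on $\widehat\Sigma$ and $\widehat\Sigma_1$. Also $|X_i|^2\le n\|\widehat\Sigma\|$.

Given $X$ and unit vectors $u,v$, the sum $n\,u^{\mathrm T}S(0)v$ has independent centered terms whose squared ranges add up to $n\,u^{\mathrm T}\widehat\Sigma u\le Cn$. Hoeffding's inequality and a union bound over $1/4$-nets give $\|S(0)\|\le C\omega$.

For fixed $j$ and $\beta$, the average in (A.2) has mean

$$\mathbb E\int K_j(z)f_j(X_i^{\mathrm T}\beta+h_jz)\,dz=f_j(0)+O(a+|\beta|).$$

Its summands $h_j^{-1}K_j(\cdot)$ have size and variance at most $C/a$. Bernstein's inequality bounds the deviation by $C\sqrt{\ell/a}$ simultaneously for the $e^{O(n\ell)}$ pairs $(j,\beta)$ with $\beta$ in an $n^{-4}$-net. The average is $Cn^3$-Lipschitz in $\beta$, so (A.2) follows. ∎

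Both $Q$ and $R$ are controlled by the nondecreasing weight

$$V_{ij}(x)=\mathbb I(|e_{ij}|\le x)+\min(1,x),\qquad x\ge0.$$

Indeed, $|\zeta_{ij}|\le1$, and $f_j$ is bounded and Lipschitz, so for all real $x$,

$$\zeta_{ij}(x)^2+\mathbb E\zeta_{ij}(x)^2\le CV_{ij}(|x|),\qquad |F_j(x)-\tau-f_j(0)x|\le C|x|V_{ij}(|x|).\tag{A.3}$$

**Lemma A.3.** *With high probability, for all $j$, all $|\beta|\le1$ and all $y\in[0,1]$,*

$$\Big\|\frac1n\sum_iX_iX_i^{\mathrm T}\,V_{ij}(|X_i^{\mathrm T}\beta|+y)\Big\|\le C(|\beta|+y+\ell).$$

*Proof.* Fix $j$, $\beta$, $y\ge0$ and a unit vector $u$. Put $U_i=(X_i^{\mathrm T}u)^2V_{ij}(|X_i^{\mathrm T}\beta|+y)$. We have $V_{ij}\le2$ and $\mathbb EV_{ij}(x)\le Cx$. For small $c$, (C5) and the Cauchy–Schwarz inequality therefore give

$$\mathbb Ee^{cU_i}\le1+c\,\mathbb E\big[U_ie^{2c(X_i^{\mathrm T}u)^2}\big]\le1+C(|\beta|+y).$$

Hence $\sum_iU_i\le C\{n(|\beta|+y)+x\}$ with probability at least $1-e^{-x}$.

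Take $x$ to be a large multiple of $n\ell$. Apply a union bound over $j$, over $u$ in a $1/4$-net, over $\beta$ in an $n^{-2}$-net, and over $y\in n^{-1}\mathbb Z\cap[0,2]$. For general $(\beta,y)$ there is a grid point $(\beta',y')$ with $|\beta-\beta'|\le n^{-2}$ and $1/n\le y'-y\le2/n$. Then $|X_i^{\mathrm T}\beta|+y\le|X_i^{\mathrm T}\beta'|+y'$, and monotonicity of $V_{ij}$ completes the proof. ∎

By the Cauchy–Schwarz inequality, Lemma A.3 implies

$$\Big|\frac1n\sum_ic_iX_i\Big|\le C|\beta|(|\beta|+\ell)\quad\text{whenever }|c_i|\le|X_i^{\mathrm T}\beta|\,V_{ij}(|X_i^{\mathrm T}\beta|)\text{ for all }i.\tag{A.4}$$

In particular, (A.3) gives

$$\|Q(\Delta)\|_F\le C\|\Delta\|_F(\|\Delta\|_F+\ell)\qquad\text{for }\|\Delta\|_F\le1.\tag{A.5}$$

The next lemma is the main estimate.

**Lemma A.4.** *With high probability, the following holds for all $s,k\ge1$. If $\|\Delta\|_F\le1$, and $\Delta$ has rank at most $s$ and at most $k$ nonzero columns, then*

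$$\|R(\Delta)\|^2\le C\,\frac{s(p+k)\log n}{n}\,\big(\max_j|\Delta_j|+\ell\big).$$

*Proof.* We may assume $s\le p+1$ and $k\le q$. Put $\mu=s(p+k)\log n/n$. Fix a set $J$ of $k$ columns and a level $\alpha\in\{\ell,2\ell,\dots,\lceil1/\ell\rceil\ell\}$. Let $\mathcal D$ consist of the matrices in the lemma that vanish outside $J$ and satisfy $\max_j|\Delta_j|\le\alpha$. We show that $\|R(\Delta)\|\le C\sqrt{\mu\alpha}$ on every such class $\mathcal D$.

On the columns $J$, each member of $\mathcal D$ is the product of a $(p+1)\times s$ matrix and an $s\times k$ matrix, both with entries in $[-1,1]$. Partition the range of each entry into intervals of length $n^{-5}$, and pick one member of $\mathcal D$ from each occupied cell. This gives $e^{O(n\mu)}$ representatives. Every $\Delta\in\mathcal D$ has a representative $\Delta'$ with $\max_j|\Delta_j-\Delta'_j|\le n^{-3}$.

Fix $\Delta'$, and fix $u,v$ in $1/4$-nets of the unit spheres of $\mathbb R^{p+1}$ and $\mathbb R^J$. Put

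$$w_{ij}=(X_i^{\mathrm T}u)v_j,\qquad Z_{ij}=w_{ij}\,\zeta_{ij}\big(X_i^{\mathrm T}\Delta'_j+n^{-2}\operatorname{sgn}w_{ij}\big).$$

The indicator in $\zeta_{ij}$ is monotone and $F_j$ is Lipschitz. So, on the event of Lemma A.2, every $\Delta$ represented by $\Delta'$ satisfies

$$n\,u^{\mathrm T}R(\Delta)v\le\sum Z_{ij}+Cn^{-2}\sum|w_{ij}|\le\sum Z_{ij}+C.\tag{A.6}$$

Given $X$, the $Z_{ij}$ are independent and centered. Let $\Lambda=\sum\{Z_{ij}^2+\mathbb E(Z_{ij}^2\mid X)\}$. The elementary inequality $e^{z-z^2/2}\le1+z+z^2/2$ gives

$$\mathbb E\exp\Big(\phi\sum Z_{ij}-\phi^2\Lambda/2\Big)\le1\qquad(\phi>0).$$

Take $\phi=\sqrt{\mu/\alpha}$. By Markov's inequality, outside an event of probability $e^{-C'n\mu}$,

$$\sum Z_{ij}\le\phi\Lambda/2+C'n\mu/\phi.$$

There are $e^{O(n\mu)}$ choices of $(J,\alpha,\Delta',u,v)$. For large $C'$, this inequality thus holds for all of them and for all $s,k$, except with probability at most $\sum_{s,k\ge1}n^{-s(p+k)}\to0$.

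By (A.3) and Lemma A.3, $\Lambda\le Cn\alpha\sum_jv_j^2=Cn\alpha$. Therefore $\sum Z_{ij}\le Cn\sqrt{\mu\alpha}$. Since $n\sqrt{\mu\alpha}\ge1$, the claim follows from (A.6). ∎

**Lemma A.5.** *With high probability, the following holds whenever $\|\Delta\|_F\le1$ and $s$ is a positive integer with either $\operatorname{rank}\Delta\le s\le1/\ell$ or $s=q$. There is a decomposition*

$$R(\Delta)=R'+R'',\qquad \|R'\|\le C\omega,\qquad \|R''\|_F\le C\sqrt{s\ell}\,\|\Delta\|_F.$$

*Proof.* Call column $j$ heavy if $|\Delta_j|>\max(1/s,\ell)$, and light otherwise. Lemma A.4, applied to a single heavy column, gives

$$|R(\Delta)_j|^2\le C\ell|\Delta_j|\le Cs\ell|\Delta_j|^2.$$

Put these columns into $R''$. If $s\le1/\ell$, let $R'$ consist of the light columns. Setting columns of $\Delta$ to zero does not increase its rank, so Lemma A.4 gives $\|R'\|^2\le Cs\omega^2(1/s+\ell)\le C\omega^2$.

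It remains to treat the light columns when $s=q>1/\ell$. Put $\nu=\sqrt{\ell/q}<\ell$, and add to $R''$ the summands with $|e_{ij}|>\nu$. For these,

$$|\zeta_{ij}(x)|\le\nu^{-1}|x|V_{ij}(|x|)+C|x|.$$

By (A.4), their total in column $j$ has norm at most $C(\ell/\nu+1)|\Delta_j|\le C\sqrt{q\ell}\,|\Delta_j|$, as required.

The other summands form $R'=n^{-1}X^{\mathrm T}\Gamma$, where $|\Gamma_{ij}|\le G_{ij}:=\mathbb I(|e_{ij}|\le\nu)$. Hence $\|R'\|^2\le C\|G^{\mathrm T}G\|/n$, and $G$ does not depend on $\Delta$. The diagonal entries of $G^{\mathrm T}G$ are at most $Cn\ell$, by Lemma A.3 and $X_{i1}=1$. Each off-diagonal entry is binomial, with mean and variance at most $Cn\nu^2=Cn\ell/q$. The matrix of these means has Frobenius norm at most $Cn\ell$. The centered off-diagonal part has expected squared Frobenius norm at most $Cqn\ell\le C(n\omega^2)^2/\log n$. So $\|G^{\mathrm T}G\|\le Cn\omega^2$ with high probability. ∎

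### A.3 Proof of Theorems 4.1 and 4.2

Theorem 4.1 is the case $t=1$ of Theorem 4.2, since $b_1\le2\sqrt r\,\delta(a_n)$.

Work on the intersection of $\Omega_A$ with the events of Lemmas A.2–A.5, taking (A.2) for each of the $t$ sets of bandwidths. This event has probability at least $\mathbb P(\Omega_A)-o(1)$, and the rest of the proof is deterministic. Constants implied by $\lesssim$ may depend on $A$ and on the tuning constants. We prove by induction on $t\ge1$ that

$$\|\widehat\Theta^{(t)}-\Theta\|_F+\omega\sqrt{r+\widehat r_t}\lesssim b_t.$$

Write $\Delta=\widehat\Theta^{(t-1)}-\Theta$, $a=a_{n,t-1}$ and $b=b_{t-1}$, so that $\|\Delta\|_F\lesssim b\to0$. We choose the integer $s$ in Lemma A.5 as follows.

- If $t=1$, take $s=q$. Here $a=b=a_n$. By (C6), $\sqrt{s\ell}\,b\lesssim\omega$. Also $b\sqrt{\ell/a}\le\omega$, and $\ell/a\to0$ by (C4).
- If $t\ge2$, take $s=r+\widehat r_{t-1}$. The induction hypothesis gives $s\ell\lesssim b^2\to0$, so $\sqrt{s\ell}\,b\lesssim b^2$. Since $a\ge\omega\ge\sqrt\ell$, we have $\ell/a\to0$ and $b\sqrt{\ell/a}\le b\ell^{1/4}\le b^2+\omega$.

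In both cases, $\|R''\|_F+b\sqrt{\ell/a}\lesssim\delta(b)$. Let $\widehat D=\operatorname{diag}(\widehat f_j)$. By (A.2),

$$\|\widehat D-D\|\lesssim a+b+\sqrt{\ell/a}\to0,$$

so $\|\widehat D^{-1}\|\le C$.

Definition (3.1) says that $B_t=\widehat\Theta^{(t-1)}-\widehat\Sigma_1^{-1}S(\Delta)\widehat D^{-1}$. Substituting (A.1) gives

$$\widehat\Sigma_1(B_t-\Theta)\widehat D=-\{S(0)+R'\}+\{\widehat\Sigma_1\Delta(\widehat D-D)+(\widehat\Sigma_1-\widehat\Sigma)\Delta D-Q(\Delta)-R''\}.\tag{A.7}$$

Multiply by $W\widehat\Sigma_1^{-1}$ on the left and by $\widehat D^{-1}$ on the right. The two groups of terms give $WB_t=W\Theta+N_1+N_2$. By the preceding bounds and (A.5),

$$\|N_1\|\le C\omega,\qquad \|N_2\|_F\lesssim b(a+b)+\eta b+b(b+\ell)+\delta(b)\lesssim\delta(a)+\delta(b).\tag{A.8}$$

The first constant does not depend on $A$, and neither depends on $C_{0,t}$.

Now $\theta_t=C_{0,t}^{1/(\gamma+1)}\delta(a)\ge2\|N_1\|$ once $C_0$ is large. The singular values of $W$ lie in $[c,C]$, so Lemma A.1 with $L=W\Theta$ yields

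$$\|\widehat\Theta^{(t)}-\Theta\|_F+\theta_t\sqrt{r+\widehat r_t}\le C\big(\sqrt r\,\theta_t+\|N_2\|_F\big)\lesssim b_t.$$

As $\omega\le\theta_t$, this closes the induction. Since $A$ is arbitrary, (b) follows.

In (a) we have $b=O(a)$, so (A.8) gives $\|N_2\|_F<\theta_t/2$ for large $C_{0,t}$. Also $d_r(W\Theta)\ge c\,d_r(\Theta)>2\theta_t$ for large $C_1$. Lemma A.1 gives $\widehat r_t=r$. ∎

### A.4 Proof of Corollary 4.3

(i) As long as (4.4) holds, induction in (4.2) gives $b_g=O(a_{n,g})$. Apply Theorem 4.2.

(ii) Let all nonzero singular values of $\Theta$ equal $2C_1\theta_t$, and take $\widehat\Theta^{(0)}=\Theta$. The nonzero singular values of $W\Theta$ then lie in $(2\theta_t,C\theta_t]$. Since $b_{t-1}=O(a_{n,t-1})$, (A.8) makes $\|N_1+N_2\|/\theta_t$ as small as we wish when $C_{0,t}$ is large. Thresholding lowers each of the first $r$ singular values of $WB_t$ by at least $(C+1)^{-\gamma}\theta_t$. So, with high probability,

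$$d_i(W\Theta)-d_i(W\widehat\Theta^{(t)})\ge c\,\theta_t\qquad(i\le r).$$

Mirsky's inequality, $\|M-L\|_F^2\ge\sum_i\{d_i(M)-d_i(L)\}^2$, now gives $\|\widehat\Theta^{(t)}-\Theta\|_F\ge c\sqrt r\,\delta(a_{n,t-1})$. This is not $O(a_{n,t})$.

(iii) Put $\kappa=\sqrt r\,\eta$ and $x=\sqrt r\,a_n$. Both are bounded by (C6), and $a_{n,g}=\sqrt r\,\omega+a_n\kappa^g+a_nx^{2^g-1}$ for $g\ge1$. Let $y_g=\sqrt r\,\omega+a_n(\kappa+x)^g$. Then $a_{n,g}=O(y_g)$, and

$$\sqrt r\,\delta(y_{g-1})=O\big\{\sqrt r\,\omega(1+r\omega)+a_n(\kappa+x)^g\big\}=O(y_g).$$

Induction gives $b_g=O(y_g)\to0$. For $g\ge2^{t_0}-1$ we have $y_g=O(a_{n,t_0})=O(\sqrt r\,\omega)=O(a_{n,g})$. Both parts of Theorem 4.2 therefore apply for $t\ge2^{t_0}$. ∎
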